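\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Steady}{\textsc{Steady}}

\title{One Step Is Enough: Learning Pairwise Choice Markov Chains\\ and Other Steady States through Internal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a family of Markov chains when each chain is seen only once, through a single draw from its stationary distribution. The leading example is the \emph{Pairwise Choice Markov Chain} (PCMC) of Ragain and Ugander, in which a choice is the steady state of a chain restricted to the available items. Its log-likelihood is not concave, and no polynomial-time learner was known.
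We show that a log-loss form of the sleeping internal regret of Gaillard, Saha and Dan controls the prediction error. For $K$ items, rates at most $B$, and adversarial menus of size at most $A$, this gives a proper polynomial-time algorithm with cumulative KL error $O(ABK^2\log T)$. It needs no tuning and tolerates misspecification.
If learning parity with noise is hard, no efficient learner can improve the exponent of $B$ or of $K$, although an inefficient one pays only $\log B$.
Finally, we extend the approach to every mixture of known transition matrices that mixes in polynomial time.
\end{abstract}

\section{Introduction}

Many models describe an observation as a draw from the steady state of a Markov chain: the page reached by a random surfer, the length of a queue, or the product on which a customer settles. If consecutive states are recorded, one can estimate the chain by counting transitions \cite{hop}. Often only one state is recorded. The chain also changes between records, because it depends on a query, a workload or a menu.

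The Pairwise Choice Markov Chain \cite{ru} is a basic model of this kind. Each ordered pair of items has a switching rate. Given a menu, the customer moves among the available items at these rates, and the choice follows the stationary distribution. The model contains all orderings and all multinomial logit models. It also expresses cyclic preferences and context effects that no random utility model can.

Ragain and Ugander noted that its log-likelihood is not concave and fitted it with a local solver. They left open the computational side of inference, and the comparison with choice models that have learning guarantees. To our knowledge, the basic question has remained unanswered:
\begin{center}
\emph{Can a PCMC be learned in polynomial time from choices made on arbitrary menus?}
\end{center}

We answer it with an idea from sleeping bandits. Gaillard, Saha and Dan \cite{gsd} compare a learner with the rules ``replace $i$ by $j$ whenever $j$ is available''. These regrets can be controlled efficiently through a fixed point. When the losses are stochastic, a combination of them, selected by the unknown means, bounds the regret against the best ordering. That benchmark is intractable in general \cite{ks,ewlk}.

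We observe that \emph{one step of the true chain is itself such a combination of replacement rules}. By the strong data processing inequality, this step improves the log loss of every forecast except the correct one. A forecaster with small internal regret must therefore be nearly correct. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item \textbf{From Internal Regret to Prediction.} We define a log-loss internal regret for families of Markov chains. We show that it bounds the KL error to the steady state, even when the model is only approximately correct (Sec.~\ref{sec:prob}).
\item \textbf{Algorithm Design.} The algorithm \Steady{} has internal regret $O(d\log T)$ for any family that is affine in $d$ parameters, and runs in polynomial time (Sec.~\ref{sec:alg}).
\item \textbf{Learning PCMCs.} \Steady{} predicts with a PCMC in every round and has cumulative KL error $O(ABK^2\log T)$ (Thm.~\ref{thm:pcmc}). No menu needs to repeat, and the rates need not be identifiable.
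\item \textbf{Lower Bounds.} Under the hardness of learning parity with noise, efficient learners incur error $BK^{2-\varepsilon}$, whereas inefficient ones achieve $O(K^2\log(ABT))$ (Thm.~\ref{thm:lower}). So the polynomial dependence on the rate bound is unavoidable.
\item \textbf{Extensions: Other Steady States.} The same algorithm learns PageRank mixtures, and Markov decision processes observed at one state per episode. A quadratic variant needs only that the true chain mixes rapidly (Thm.~\ref{thm:mix}).
\end{itemize}

\textbf{Related Works.}
Later work on PCMCs trains the rates with a neural network \cite{lher}, or obtains guarantees by moving to a different model of context effects \cite{spu}. Markov chains also give efficient estimators for Luce-type models, which have one score per item \cite{nos,mg,ktvv}. The Markov chain choice model of \cite{bgg} is a different model, based on absorption. General steady-state models have been fitted by gradient methods, with guarantees that are at most local \cite{bl,bog,gao}.

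Our algorithm is built from known parts. Stoltz and Lugosi \cite{sl} introduced internal regret for the log loss. They controlled it by combining a fixed point with Cover's universal portfolio \cite{cover}, which can be analysed by a volume argument \cite{bk} and implemented by sampling \cite{kv}. \Steady{} is their construction with replacement rules that depend on availability, as in \cite{gsd}. What is new is that this regret bounds the error to an unknown steady state.

Fitting one step of a fixed-point map from the current forecast is also the principle of nested pseudo-likelihood estimation \cite{am}, for which local convergence results are known \cite{kash}. Contrastive divergence \cite{hinton} takes one step from the data instead. Our quadratic variant is a form of defensive forecasting \cite{vts}, with tests like those of low-degree multicalibration \cite{gksz}. Our lower bound adapts the encoding of noisy parities by probabilistic automata \cite{kmrrss}.

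\section{Problem Formulation}\label{sec:prob}

We first describe the setting and the objectives one might try. We then define the internal regret and show what it implies.

\paragraph{Notation.} Distributions are row vectors, and $e_y$ is the point mass at $y$. We write $\TV(p,p')=\frac12\|p-p'\|_1$ and $h^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. Recall that $\TV^2\le h^2\le\min\{2\TV,\KL\}$. Inputs to algorithms are rational, and running times are also polynomial in their bit length.

\paragraph{Problem Setting: Steady-State Prediction.}
Let $\Theta$ be a compact convex set of dimension $d$, given by a membership oracle. Within its affine hull, it contains the ball of radius $\rho$ around a known point $c$ and lies in the ball of radius $D$ around $c$. In round $t=1,\dots,T$:
\begin{enumerate}[nosep]
\item The environment reveals a set $S_t$ of at most $A$ states, and an affine map $\theta\mapsto P_t(\theta)$ from $\Theta$ to stochastic matrices on $S_t$.
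\item The learner announces a distribution $p_t$ on $S_t$.
\item A state $y_t\in S_t$ is observed. Its law, given everything so far, is denoted by $m_t$.
\end{enumerate}
The environment may adapt to the past. We write $\pi_t(\theta)$ for the stationary distribution of $P_t(\theta)$ when it is unique. The problem is \emph{well specified} if $m_t=\pi_t(\theta^*)$ for all $t$, for some fixed unknown $\theta^*\in\Theta$. The goal is then to make $\E\sum_t\KL(\pi_t(\theta^*)\|p_t)$ small. This quantity is the expected log-loss regret against the true model.

\paragraph{The PCMC Model.}
Let $q=(q_{ij})_{i\ne j}$ be nonnegative rates on $[K]$. For a menu $S\subseteq[K]$, let $Q_S(q)$ be the $S\times S$ matrix with off-diagonal entries $q_{ij}$ and zero row sums. The choice distribution $\pi_S(q)$ solves $\pi Q_S(q)=0$. As in \cite{ru}, we normalize so that $q_{ij}+q_{ji}\ge1$ for all pairs. For $B\ge1$, the model is \emph{$B$-bounded} if all its rates are at most $B$.

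The case $B=1$ already covers all rates given by pairwise choice probabilities. These include every ordering, with $q_{ij}=\mathbf 1\{j\succ i\}$, and every multinomial logit model, with $q_{ij}=w_j/(w_i+w_j)$. To fit PCMCs into our setting, take
\begin{equation}\label{eq:pcmc}
\Theta=[0,1]^{K(K-1)},\qquad P_t(\theta)=I+Q_{S_t}(\theta)/|S_t|,\qquad \theta^*=q/B .
\end{equation}
Then $\pi_t(\theta^*)=\pi_{S_t}(q)$. Neither $\Theta$ nor $P_t$ depends on $B$.

\subsection{Existing Objectives and Their Limits}

\paragraph{1. Likelihood.} Bayesian averaging over a grid of rates has cumulative KL error $O(K^2\log(ABT))$ (App.~\ref{app:grid}). It takes exponential time, and maximizing the likelihood is a non-concave problem.

\paragraph{2. Balance Equations.} The equation $\pi_SQ_S(q)=0$ is linear in $q$. If a menu is offered many times, one can substitute empirical frequencies for $\pi_S$. If it is offered once, $e_yQ_S(q)$ is an unbiased estimate of the residual, but its squared norm has a bias that depends on $q$.

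\paragraph{3. External Sleeping Regret.} One could ask that moving mass towards a fixed item, whenever it is available, should not help. This is too weak. Take rock--paper--scissors, with $q_{12}=q_{23}=q_{31}=1$ and the reverse rates zero, and offer uniformly random pairs. The forecast $(\frac12,\frac12)$ has KL error $\log2$ in every round. Yet each item wins half of its comparisons. Moving a fraction $\lambda$ of the mass to it changes the expected log-likelihood by $\frac12\log(1-\lambda^2)\le0$ on those rounds.

\subsection{Internal Regret for Steady States}

We compare each forecast with the result of applying one lazy step of a candidate chain to it.

\begin{defn}[Internal Regret]\label{def:int}
For $\theta\in\Theta$, and with the convention $0/0=1$, let
\begin{equation}\label{eq:u}
R_T^{\rm int}(\theta):=\sum_{t=1}^T\log u_t(\theta),\qquad u_t(\theta):=\frac{\big(p_t+p_tP_t(\theta)\big)(y_t)}{2\,p_t(y_t)} .
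\end{equation}
\end{defn}

In \eqref{eq:pcmc}, suppose that $\theta_{ij}$ is the only nonzero coordinate. The step then moves some mass from $i$ to $j$ when both are available, and otherwise does nothing. This is a fractional version of the rule $i\to j$ of \cite{gsd}. The definition is tractable because $u_t$ is affine in $\theta$, although $\pi_t(\theta)$ is not.

\subsection{Predictive Power of Internal Regret}

The \emph{overlap} of a stochastic matrix is $\delta(P):=\min_{i,j}\sum_k\min\{P_{ik},P_{jk}\}$. We use two classical inequalities, due to Dobrushin \cite{dob} and to Cohen et al.\ \cite{cohen}. For all distributions $\mu$ and $\nu$,
\begin{equation}\label{eq:sdpi}
\|\mu P-\nu P\|_1\le(1-\delta(P))\|\mu-\nu\|_1,\qquad \KL(\mu P\|\nu P)\le(1-\delta(P))\,\KL(\mu\|\nu).
\end{equation}
In particular, $P$ has a unique stationary distribution when $\delta(P)>0$.

\begin{lemma}[One Step Detects Any Error]\label{lem:step}
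Let $\delta(P)>0$, and let $\pi$ be stationary for $P$. Let $p$ be a distribution with $pP\le e^Lp$ coordinatewise, where $L\ge1$. Then for every distribution $m$,
\[
\E_{y\sim m}\log\frac{(p+pP)(y)}{2p(y)}\ \ge\ \frac{\delta(P)}2\,\KL(\pi\|p)-13L\,h^2(m,\pi).
\]
\end{lemma}

For $m=\pi$ the reason is short. A full step gains $\KL(\pi\|p)-\KL(\pi P\|pP)$ in expected log-likelihood, and \eqref{eq:sdpi} bounds this from below. The lazy step leaves a surplus, which pays for misspecification.

The normalization $q_{ij}+q_{ji}\ge1$ was introduced to make the choice distribution unique. It also gives an overlap on every menu.

\begin{lemma}[PCMCs Contract in One Step]\label{lem:overlap}
Let $q$ be $B$-bounded, and let $P=I+Q_S(q)/(B|S|)$. Then $\delta(P)\ge1/(B|S|)$. If all rates are at least $b$, then $\delta(P)\ge b/B$. Moreover, every distribution $p$ on $S$ satisfies
\begin{equation}\label{eq:pert}
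\|p-\pi_S(q)\|_1\le\|pQ_S(q)\|_1 .
\end{equation}
\end{lemma}

Both lemmas are proved in App.~\ref{app:prob}.

\section{\Steady: An Algorithm for Steady-State Prediction}\label{sec:alg}

\subsection{Algorithm: \Steady}

The algorithm has two levels. The upper level keeps a log-concave density on $\Theta$ and proposes a point $\theta_t$ close to its mean. The lower level forecasts the steady state of $P_t(\theta_t)$. This fixed point ensures that $u_t(\theta_t)=1$, whatever state is observed. We set
\[
\alpha_t=\frac1{(t+1)^2},\qquad L_t=\log\frac{1+D/\rho}{\alpha_t},\qquad \Gamma(d,T)=d\log\Big(1+\frac Td\Big)+d+2 .
\]

\begin{algorithm}[h]
\caption{\Steady}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{init:} $w_1\equiv1$ on $\Theta$
\FOR{$t=1,2,\dots$}
\STATE Let $\bar\theta_t$ be the mean of the density proportional to $w_t$. By sampling, find $\tilde\theta_t\in\Theta$ such that $\|\tilde\theta_t-\bar\theta_t\|_2\le\alpha_t\rho$ with probability at least $1-\alpha_t/L_t$
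\STATE Set $\theta_t=(1-\alpha_t)\tilde\theta_t+\alpha_tc$
\STATE Observe $S_t$ and $P_t(\cdot)$. Announce a distribution $p_t$ with $p_t=p_tP_t(\theta_t)$
\STATE Observe $y_t$ and define $u_t$ by \eqref{eq:u}
\STATE Update $w_{t+1}=w_tu_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis of \Steady}

We state the guarantee of the upper level separately, since Sec.~\ref{sec:mix} uses it again.

\begin{lemma}\label{lem:upper}
Suppose that lines 5--6 are replaced by any procedure returning an affine function $u_t:\Theta\to[\frac12,\infty)$ with $u_t(\theta_t)\le1$. Then
\[
\E\max_{\theta\in\Theta}\sum_{t=1}^T\log u_t(\theta)\le\Gamma(d,T),
\]
and line 3 takes time polynomial in $d$, $t$ and $D/\rho$.
\end{lemma}

So \Steady{} has expected internal regret at most $\Gamma(d,T)$ against any environment. Combining this with Lem.~\ref{lem:step} gives the general bound.

\begin{theorem}\label{thm:main}
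\Steady{} runs in time polynomial in $d$, $A$, $T$ and $D/\rho$. Fix any environment, and any $\theta\in\Theta$ with $\delta(P_t(\theta))\ge\delta>0$ for all $t$. Then
\[
\E\sum_{t=1}^T\KL\big(\pi_t(\theta)\|p_t\big)\le\frac{2\,\Gamma(d,T)}\delta+\frac{26L_T}\delta\,\E\sum_{t=1}^Th^2\big(m_t,\pi_t(\theta)\big).
\]
\end{theorem}

The proofs are in App.~\ref{app:alg}. In the well-specified case, the last term vanishes at $\theta=\theta^*$. Only the comparator needs an overlap, and the algorithm does not need to know it.

\section{Implications: Learning Pairwise Choice Markov Chains}

\subsection{An Efficient Proper Learner}

\begin{theorem}\label{thm:pcmc}
Run \Steady{} on \eqref{eq:pcmc}, with adaptively chosen menus of size at most $A$. It takes time polynomial in $K$ and $T$, and each forecast is the PCMC distribution $\pi_{S_t}(\theta_t)$. Let $q$ be $B$-bounded.
\begin{enumerate}[label=(\roman*),nosep]
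\item If the choices follow $q$, then
\[
\E\sum_{t=1}^T\KL\big(\pi_{S_t}(q)\|p_t\big)\le2AB\,\Gamma(K^2,T)=O(ABK^2\log T).
\]
\item For arbitrary choice distributions $m_t$, with $L_T=O(\log(KT))$,
\[
\E\sum_{t=1}^Th^2(m_t,p_t)\le4AB\,\Gamma(K^2,T)+53ABL_T\,\E\sum_{t=1}^Th^2\big(m_t,\pi_{S_t}(q)\big).
\]
\end{enumerate}
If all rates are at least $b>0$, then $AB$ can be replaced by $B/b$ in both bounds.
\end{theorem}

The proof is in App.~\ref{app:alg}.

\begin{remark}[Distribution-free learning]
Suppose that the menus are i.i.d.\ from any distribution $\mathcal D$ and the choices follow $q$. Output $\hat q=\theta_t$ for a uniformly random $t\le T$. Since $\theta_t$ is independent of $S_t$, part (i) gives
\[
\E\,\E_{S\sim\mathcal D}\KL\big(\pi_S(q)\|\pi_S(\hat q)\big)\le2AB\,\Gamma(K^2,T)/T .
\]
Hence $\tilde O(ABK^2/\varepsilon)$ choices suffice to find, in polynomial time, a PCMC with expected KL error $\varepsilon$.
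\end{remark}

\begin{remark}[Statistical optimality]
With menus of size two and $q_{ij}+q_{ji}=1$, the model consists of $\binom K2$ unrelated coins. Predicting $N$ tosses of a coin with uniformly random bias costs $\frac12\log N-O(1)$ \cite{kt}. So every learner has error $\Omega(K^2\log(T/K^2))$ once $T/K^2$ exceeds a constant. For bounded $A$ and $B$, part (i) is minimax optimal up to a constant factor.
\end{remark}

\subsection{The Price of Efficiency}

The inefficient learner pays $\log B$ where \Steady{} pays $B$. We show that this gap is inherent, under the standard assumption on \emph{learning parity with noise} (LPN) \cite{bfkl}.

Let $s\in\{0,1\}^n$ be uniform. An LPN sample is a pair $(a,\langle s,a\rangle\oplus e)$, where $a\in\{0,1\}^n$ is uniform and $e$ is an independent Bernoulli$(1/4)$ bit. The assumption is that no randomized $\mathrm{poly}(n)$-time algorithm distinguishes such samples from uniformly labelled ones with non-negligible advantage.

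\begin{theorem}\label{thm:lower}
Assume that LPN is hard. Fix integers $\kappa,\beta\ge3$, and let $K=n^\kappa$, $B=n^\beta$ and $A=2n+2$. Consider any learner, proper or not, that runs in time $\mathrm{poly}(K,B,T)$.
\begin{enumerate}[label=(\roman*),nosep]
\item For all large $n$, there are a $B$-bounded $q$ and a sequence of $T=\Theta(BK^2/n^4)$ menus of size $A$ such that, when the choices follow $q$,
\[
\E\sum_{t=1}^T\KL\big(\pi_{S_t}(q)\|p_t\big)\ge T/1000 .
\]
\item For every polynomial horizon $T=T(n)$ and all large $n$, there are a $B$-bounded $q$, menus of size $A$ and choice distributions $m_t$ such that
\[
h^2\big(m_t,\pi_{S_t}(q)\big)\le12n^2/B\ \text{ for all }t,\qquad\text{but}\qquad\E\sum_{t=1}^Th^2(m_t,p_t)\ge T/1000 .
\]
\end{enumerate}
\end{theorem}

Here $n=K^{1/\kappa}$ is an arbitrarily small power of $K$. Up to such powers, both terms of Thm.~\ref{thm:pcmc} are therefore optimal among efficient learners on these instances. The proof, in App.~\ref{app:lower}, builds a chain that computes a parity on items it leaves so quickly that they are almost never chosen.

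\section{Extensions: Other Steady States}

\subsection{Chains with Restarts}

A chain that restarts from a known distribution with probability $1-\gamma$ has overlap at least $1-\gamma$. In the well-specified case, Thm.~\ref{thm:main} then gives cumulative KL error $2\Gamma(d,T)/(1-\gamma)$. Here are two examples.

\textbf{(i) PageRank with unknown link weights.} Each query brings its own graph, with one transition matrix for each of $d$ link types. The surfer picks a link type from an unknown distribution $\theta^*$, and we see one page per query. The error is $O(d\log T/(1-\gamma))$, whatever the size of the graphs.

\textbf{(ii) One state per episode.} Consider an unknown Markov decision process with $N$ states and $U$ actions. Each episode has an arbitrary known start distribution and stationary policy. It stops with probability $1-\gamma$ before each step, and only the final state is seen. The law of that state is stationary for the chain with restarts, which is affine in the transition probabilities. The error is $O(N^2U\log T/(1-\gamma))$.

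\subsection{Rapidly Mixing Chains}\label{sec:mix}

Queues and other local chains have no overlap after one step, and the log loss can then miss an error. Take the deterministic chain $3\to2\to1\to1$ and the forecast $p=(\frac12,0,\frac12)$. One step leaves the probability of the true state $1$ unchanged.

To see such errors we use rules that are quadratic in the parameter. Let $P_t(\theta)=\sum_{k=1}^d\theta_kM_{t,k}$, where $d\ge2$, the vector $\theta$ lies in the simplex, and the $M_{t,k}$ are known stochastic matrices. Define
\[
\mathcal Z=\Big\{Z\in\mathbb R^{d\times d}:Z\succeq0,\ Z_{kl}\ge0,\ \sum_{k,l}Z_{kl}=1\Big\},\qquad
G_t(Z)=\sum_{k,l}Z_{kl}(M_{t,k}-I)(M_{t,l}-I)^\top .
\]
The set $\mathcal Z$ is a convex relaxation of the matrices $\theta\theta^\top$. \emph{Quadratic} \Steady{} runs the upper level of Alg.~\ref{alg} on $\mathcal Z$. Given its proposal $Z_t$, it replaces lines 5--6 by
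\[
p_t\in\operatorname*{argmin}_{p}\ p\,G_t(Z_t)\,p^\top,\qquad u_t(Z)=1+\tfrac18\,p_tG_t(Z)(p_t-e_{y_t})^\top ,
\]
where $p$ ranges over distributions on $S_t$. Up to scaling, $u_t(Z)-1$ is the first-order gain in squared loss from moving $p_t$ in the direction $-p_tG_t(Z)$.

\begin{theorem}\label{thm:mix}
Suppose that the problem is well specified and that $\delta(P_t(\theta^*)^\tau)\ge\frac12$ for all $t$. Quadratic \Steady{} runs in time polynomial in $d$, $A$ and $T$, and satisfies
\[
\E\sum_{t=1}^T\|p_t-\pi_t(\theta^*)\|_1^2\le64\,\tau^2A\,\Gamma(d^2,T).
\]
\end{theorem}

The proof is in App.~\ref{app:mix}. This learner is improper. It needs neither reversibility, nor a lower bound on the stationary probabilities, nor knowledge of $\tau$.

\paragraph{Perspectives.}
Internal regret lets one learn a steady state without optimizing its likelihood. Several questions remain.
\textbf{(i)} Our lower bound uses small menus, so it does not decide whether the factor $A$ in Thm.~\ref{thm:pcmc} is necessary.
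\textbf{(ii)} The sampler has a large polynomial running time, and a cheap update with the same guarantee would be useful.
\textbf{(iii)} We do not know whether Thm.~\ref{thm:mix} can be made linear in $\tau d$, or whether rates that are log-linear in the parameters can be handled.

\begin{thebibliography}{99}\small
\bibitem{am} V. Aguirregabiria and P. Mira. Sequential estimation of dynamic discrete games. \emph{Econometrica}, 2007.
\bibitem{bl} L. Backstrom and J. Leskovec. Supervised random walks: predicting and recommending links in social networks. \emph{WSDM}, 2011.
\bibitem{bgg} J. Blanchet, G. Gallego and V. Goyal. A Markov chain approximation to choice modeling. \emph{Operations Research}, 2016.
\bibitem{bfkl} A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. \emph{CRYPTO}, 1993.
\bibitem{bk} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 1999.
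\bibitem{bog} L. Bogolubsky et al. Learning supervised PageRank with gradient-based and gradient-free optimization methods. \emph{NeurIPS}, 2016.
\bibitem{cohen} J. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta and G. Zbaganu. Relative entropy under mappings by stochastic matrices. \emph{Linear Algebra and its Applications}, 1993.
\bibitem{cover} T. Cover. Universal portfolios. \emph{Mathematical Finance}, 1991.
\bibitem{dob} R. Dobrushin. Central limit theorem for nonstationary Markov chains I. \emph{Theory of Probability and its Applications}, 1956.
\bibitem{ewlk} E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo and D. Kempe. Adversarial online learning with changing action sets: efficient algorithms with approximate regret bounds. \emph{ALT}, 2021.
\bibitem{gsd} P. Gaillard, A. Saha and S. Dan. One arrow, two kills: an unified framework for achieving optimal regret guarantees in sleeping bandits. arXiv:2210.14998, 2022.
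\bibitem{gao} J. Gao, M. Zahran, A. Sheoran, S. Fahmy and B. Ribeiro. Infinity learning: learning Markov chains from aggregate steady-state observations. \emph{AAAI}, 2020.
\bibitem{gksz} P. Gopalan, M. Kim, M. Singhal and S. Zhao. Low-degree multicalibration. \emph{COLT}, 2022.
\bibitem{hop} Y. Hao, A. Orlitsky and V. Pichapati. On learning Markov chains. \emph{NeurIPS}, 2018.
\bibitem{hinton} G. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation}, 2002.
\bibitem{kv} A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. \emph{JMLR}, 2002.
\bibitem{ks} V. Kanade and T. Steinke. Learning hurdles for sleeping experts. \emph{ACM Transactions on Computation Theory}, 2014.
\bibitem{kash} H. Kasahara and K. Shimotsu. Sequential estimation of structural models with a fixed point constraint. \emph{Econometrica}, 2012.
\bibitem{kmrrss} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.
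\bibitem{kt} R. Krichevsky and V. Trofimov. The performance of universal encoding. \emph{IEEE Transactions on Information Theory}, 1981.
\bibitem{ktvv} R. Kumar, A. Tomkins, S. Vassilvitskii and E. Vee. Inverting a steady-state. \emph{WSDM}, 2015.
\bibitem{lher} A. Lh\'eritier. PCMC-Net: feature-based pairwise choice Markov chains. \emph{ICLR}, 2020.
\bibitem{lv} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
\bibitem{mg} L. Maystre and M. Grossglauser. Fast and accurate inference of Plackett--Luce models. \emph{NeurIPS}, 2015.
\bibitem{nos} S. Negahban, S. Oh and D. Shah. Rank centrality: ranking from pairwise comparisons. \emph{Operations Research}, 2017.
\bibitem{ru} S. Ragain and J. Ugander. Pairwise choice Markov chains. \emph{NeurIPS}, 2016. arXiv:1603.02740.
\bibitem{spu} A. Seshadri, A. Peysakhovich and J. Ugander. Discovering context effects from raw choice data. \emph{ICML}, 2019.
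\bibitem{sl} G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. \emph{Machine Learning}, 2005.
\bibitem{vts} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\end{thebibliography}

\newpage
\appendix
\section*{\centering Supplementary: One Step Is Enough}

\section{Appendix for Sec.~\ref{sec:prob}}\label{app:prob}

\subsection{Proof of Lemma~\ref{lem:step}}

Since $pP\le e^Lp$, the support of $p$ is closed under $P$. It therefore carries a stationary distribution, which must be $\pi$. Hence $\KL(\pi\|p)$ is finite.

Let $v=pP/p$, with $v=1$ where $p=0$, and let $f=\log\frac{1+v}2$. Then $-\log2\le f\le L$, so $|f|\le L$. We must bound $\E_mf$ from below.

\emph{The full step.} Since $\pi P=\pi$, inequality \eqref{eq:sdpi} gives
\begin{equation}\label{eq:full}
\E_\pi\log v=\KL(\pi\|p)-\KL(\pi P\|pP)\ge\delta(P)\,\KL(\pi\|p).
\end{equation}
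In particular, $v>0$ on the support of $\pi$.

\emph{The surplus of the lazy step.} On that support,
\[
f=\tfrac12\log v+\psi,\qquad\text{where }\psi:=\log\cosh\big(\tfrac12\log v\big).
\]
The number $(1+v)/2$ lies between $1$ and $v$, so $|f|\le|\log v|$. For $x\ge0$, the inequality $e^{2x}\ge1+2x$ gives $\tanh x\ge x/(1+x)$. Integrating gives $\log\cosh x\ge x^2/(2+2x)$. Therefore
\[
\psi\ge\log\cosh(|f|/2)\ge\frac{f^2}{8+4|f|}\ge\frac{f^2}{12L}.
\]

\emph{Change of measure.} Write $h=h(m,\pi)$. We have $m-\pi=2\sqrt\pi(\sqrt m-\sqrt\pi)+(\sqrt m-\sqrt\pi)^2$. By the Cauchy--Schwarz and AM--GM inequalities,
\[
\E_\pi f-\E_mf\le2h\sqrt{\E_\pi f^2}+Lh^2\le2h\sqrt{12L\,\E_\pi\psi}+Lh^2\le\E_\pi\psi+13Lh^2 .
\]
Thus $\E_mf\ge\frac12\E_\pi\log v-13Lh^2$, and \eqref{eq:full} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:overlap}}

The off-diagonal entries of $P$ are at most $1/|S|$, so its diagonal entries are at least $1/|S|$. For $i\ne j$, keeping only columns $i$ and $j$ gives
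\[
\sum_k\min\{P_{ik},P_{jk}\}\ge P_{ji}+P_{ij}=\frac{q_{ji}+q_{ij}}{B|S|}\ge\frac1{B|S|}.
\]
If all rates are at least $b$, then every entry of $P$ is at least $b/(B|S|)$. Summing over the $|S|$ columns gives $\delta(P)\ge b/B$.

Finally, let $\pi=\pi_S(q)$. By \eqref{eq:sdpi}, $\|p-\pi\|_1\le\|p-pP\|_1+(1-\delta(P))\|p-\pi\|_1$. Hence $\|p-\pi\|_1\le B|S|\,\|p-pP\|_1=\|pQ_S(q)\|_1$. \qed

\subsection{An inefficient learner pays only $\log B$}\label{app:grid}

Consider all normalized rate matrices $q'$ whose entries are multiples of $1/(AT)$ in $[0,B+1]$. Let expert $q'$ forecast $(1-\frac1T)\pi_S(q')+\frac1T\mathrm{Unif}(S)$.

Round the true rates $q$ up to such a $q'$. By \eqref{eq:pert},
\[
\|\pi_S(q)-\pi_S(q')\|_1\le\big\|\pi_S(q)\big(Q_S(q')-Q_S(q)\big)\big\|_1\le2/T .
\]
This expert's forecast is within $4/T$ of the truth in $\ell_1$, and its entries are at least $1/(AT)$. Since $\KL\le\chi^2$, its error is at most $16A/T$ per round. The Bayes mixture with a uniform prior adds at most the logarithm of the number of experts. The total is $O(K^2\log(ABT))$.

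\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:pcmc}}\label{app:alg}

We start with a consequence of line 4. Let $g$ be affine and nonnegative on $\Theta$, and let $\theta\in\Theta$. The point $c'=c-\frac\rho D(\theta-c)$ lies in $\Theta$, and $c=\frac\rho{\rho+D}\theta+\frac D{\rho+D}c'$. Hence $g(\theta)\le(1+D/\rho)g(c)$. Line 4 gives $g(\theta_t)\ge\alpha_tg(c)$. Whether or not the sampling succeeds, we therefore have
\begin{equation}\label{eq:dom}
g(\theta)\le e^{L_t}g(\theta_t)\qquad\text{for all }\theta\in\Theta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $W_t=\int_\Theta w_t$. Since $u_t$ is affine, $W_{t+1}/W_t=u_t(\bar\theta_t)$.

\emph{Upper bound on $W_{T+1}$.} We can write
\[
\theta_t=(1-\alpha_t)\bar\theta_t+\alpha_tz,\qquad\text{where }z=c+\tfrac{1-\alpha_t}{\alpha_t}(\tilde\theta_t-\bar\theta_t).
\]
If line 3 succeeds, then $z\in\Theta$, and so $(1-\alpha_t)u_t(\bar\theta_t)\le u_t(\theta_t)\le1$. If it fails, then \eqref{eq:dom} still gives $u_t(\bar\theta_t)\le e^{L_t}$. Failure has probability at most $\alpha_t/L_t$. Since $\prod_t(1-\alpha_t)\ge\frac12$ and $\sum_t\alpha_t\le1$,
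\[
\E\log\frac{W_{T+1}}{W_1}\le\sum_{t=1}^T\Big(\log\frac1{1-\alpha_t}+\alpha_t\Big)\le2 .
\]

\emph{Lower bound on $W_{T+1}$.} Fix $\theta\in\Theta$ and let $\lambda=d/(T+d)$. The set $(1-\lambda)\theta+\lambda\Theta$ has volume $\lambda^dW_1$. On it, each $u_t$ is at least $(1-\lambda)u_t(\theta)$. Since $(1-\lambda)^T\ge e^{-d}$,
\[
\sum_{t=1}^T\log u_t(\theta)\le\log\frac{W_{T+1}}{W_1}+d+d\log\Big(1+\frac Td\Big).
\]
This holds for all $\theta$ at once, which proves the regret bound.

\emph{Running time.} We use the following result on log-concave sampling \cite{lv}. Let $w$ be a log-concave function on $\Theta$, given by an evaluation oracle, with $\max w/\min w\le M$. Then one can sample within total variation $\varepsilon$ of the density proportional to $w$, in time polynomial in $d$, $D/\rho$, $\log M$ and $1/\varepsilon$.

The function $w_t$ is a product of positive affine functions, so it is log-concave. By \eqref{eq:dom} we may take $M=(2e^{L_t})^t$. Let $\tilde\theta_t$ be the average of $N$ independent samples with $\varepsilon=\alpha_t\rho/(4D)$. Its bias is at most $2D\varepsilon=\alpha_t\rho/2$. By Chebyshev's inequality, it is farther than $\alpha_t\rho/2$ from its mean with probability at most $4D^2/(N\alpha_t^2\rho^2)$. A polynomial $N$ makes this at most $\alpha_t/L_t$.
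\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply \eqref{eq:dom} to each coordinate of $\theta\mapsto p_tP_t(\theta)$. Since $p_tP_t(\theta_t)=p_t$, we get
\[
p_tP_t(\theta)\le e^{L_t}p_t\le e^{L_T}p_t\qquad\text{for all }\theta\in\Theta .
\]
In particular, $u_t\equiv1$ if $p_t(y_t)=0$. In every case $u_t$ is affine, $u_t\ge\frac12$ and $u_t(\theta_t)=1$. Lemma~\ref{lem:upper} thus gives $\E R_T^{\rm int}(\theta)\le\Gamma(d,T)$.

Now condition on everything before $y_t$ is drawn. Lemma~\ref{lem:step} with $L=L_T$ gives
\[
\E_{y_t\sim m_t}\log u_t(\theta)\ge\frac\delta2\KL\big(\pi_t(\theta)\|p_t\big)-13L_T\,h^2\big(m_t,\pi_t(\theta)\big).
\]
Summing over $t$, taking expectations and rearranging proves the bound. Line 5 is a linear feasibility problem, so the running time follows from Lemma~\ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pcmc}]
For the cube, $c=(\frac12,\dots,\frac12)$, $d\le K^2$ and $D/\rho=\sqrt d\le K$. All coordinates of $\theta_t$ are positive. So a multiple of $\theta_t$ is a normalized rate matrix, and $p_t=\pi_{S_t}(\theta_t)$.

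Apply Theorem~\ref{thm:main} with $\theta=q/B$. By Lemma~\ref{lem:overlap} we may take $\delta=1/(AB)$, or $\delta=b/B$ when all rates are at least $b$. Since $\Gamma$ increases with $d$, this proves (i). For (ii), use also
\[
h^2(m_t,p_t)\le2h^2\big(m_t,\pi_{S_t}(q)\big)+2\,\KL\big(\pi_{S_t}(q)\|p_t\big)
\]
and $2\le L_T/\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A PCMC that computes a noisy parity}

Fix $s\in\{0,1\}^n$. The gadget has $g=4n+2$ items. Two of them are the \emph{outputs} $o_0$ and $o_1$. The others are the \emph{inner} items $(j,b,x)$, with $j\in[n]$ and $b,x\in\{0,1\}$. Here $b$ is a running parity and $x$ is the $j$th input bit.

For $j<n$, the \emph{successors} of $(j,b,x)$ are the two items $(j+1,b\oplus s_jx,x')$ with $x'\in\{0,1\}$. The successor of $(n,b,x)$ is $o_{b\oplus s_nx}$. The rates are as follows.
\begin{itemize}[nosep]
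\item An output moves to the other output at rate $1$, and to each of $(1,0,0)$ and $(1,0,1)$ at rate $2$. Its other rates within the gadget are zero.
\item An inner item moves to its successors at rate $B$, and to all other items of the gadget at rate $1$.
\end{itemize}
These rates are normalized and $B$-bounded.

For $a\in\{0,1\}^n$, define the menu
\[
S_a=\{o_0,o_1\}\cup\{(j,b,a_j):j\in[n],\ b\in\{0,1\}\},
\]
which has size $2n+2$. Let $\chi=\langle s,a\rangle\bmod2$. Let $\lambda_a$ put mass $\frac34$ on $o_\chi$ and $\frac14$ on $o_{1-\chi}$. This is the law of an LPN label. We claim that
\begin{equation}\label{eq:gadget}
\TV\big(\pi_{S_a}(q),\lambda_a\big)\le6n^2/B .
\end{equation}

Write $Q_{S_a}(q)=Q^0+Q^1$, where $Q^1$ is the generator of the rate-$1$ moves out of inner items. Each inner item has exactly one successor in $S_a$. Following successors from $(1,0,a_1)$ visits $n$ inner items and then reaches $o_\chi$.

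Let $\mu$ be the measure $\lambda_a$ plus a mass $2/B$ on each of these $n$ items. Under $Q^0$, the flows of $\mu$ balance:
\begin{itemize}[nosep]
\item Each item on the path has inflow $2$ and outflow $2$. The other inner items have no flow.
\item The item $o_\chi$ has inflow $2+\frac14$ and outflow $3\cdot\frac34$.
\item The item $o_{1-\chi}$ has inflow $\frac34$ and outflow $3\cdot\frac14$.
\end{itemize}
Let $p$ be $\mu$ normalized to mass one. Then $pQ^0=0$. The inner items have mass at most $2n/B$ under $p$, so $\TV(p,\lambda_a)\le2n/B$. Each inner item has $2n$ moves in $Q^1$. By \eqref{eq:pert},
\[
\TV\big(p,\pi_{S_a}(q)\big)\le\tfrac12\|pQ^1\|_1\le2n\cdot\frac{2n}B .
\]
Adding the two bounds proves \eqref{eq:gadget}.

\subsection{Proof of part (i)}

\emph{Packing the gadgets.} By Bertrand's postulate there is a prime $\ell\in[K/(2g),K/g]$. For large $n$ we have $\ell\ge g$. Identify $g\ell$ of the items with $[g]\times\mathbb F_\ell$. Consider the $\ell^2$ blocks
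\[
\{(i,\,x+ix'):i\in[g]\},\qquad x,x'\in\mathbb F_\ell .
\]
Two blocks share at most one item, so each pair of items lies in at most one block. We may therefore place a gadget on each block, with its own independent uniform secret. All remaining pairs get rate $1$ in both directions.

Visit the blocks in turn. In each, offer $T_0=\lfloor B/(240n^2)\rfloor$ menus $S_a$ with independent uniform $a$. The horizon is $T=\ell^2T_0=\Theta(BK^2/n^4)$.

\emph{A good forecast reveals the parity.} Suppose that for infinitely many $n$ the cumulative KL error, averaged over secrets and menus, is below $T/1000$. Let $\hat\chi_t$ be the index of the output to which $p_t$ gives more mass, with ties going to $0$.

If $\hat\chi_t$ differs from the true parity, then $\TV(p_t,\lambda_a)\ge\frac14$. For large $n$, inequality \eqref{eq:gadget} then gives $\TV(p_t,\pi_{S_t}(q))\ge\frac15$, so the KL error is at least $\frac1{25}$. At a uniformly random round, the guess is thus wrong with probability at most $\frac1{40}$.

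\emph{The distinguisher.} Choose a uniformly random round $t^*$. For every block except the one visited at $t^*$, draw a secret and simulate the choices. This takes polynomial time, because stationary distributions can be computed by linear algebra.

In the remaining block, use the challenge samples. Given a sample $(a,b)$, offer $S_a$ and report the choice $o_b$. Accept if $\hat\chi_{t^*}$ equals the label of round $t^*$.

If the labels are uniform, the acceptance probability is $\frac12$. Now suppose that the samples are LPN samples. By \eqref{eq:gadget}, the simulation can be coupled with the true process so that they differ with probability at most $6n^2T_0/B\le\frac1{40}$. So $\hat\chi_{t^*}$ is the true parity with probability at least $0.95$. The noise in round $t^*$ is independent of this event. The acceptance probability is therefore at least $0.95\cdot\frac34>0.7$, which contradicts the LPN assumption.

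Hence the averaged error is at least $T/1000$ for all large $n$. Some choice of secrets and menus attains this average. \qed

\subsection{Proof of part (ii)}

Use one gadget with a uniform secret, and give rate $1$ to all other pairs. Offer menus $S_{a_t}$ with independent uniform $a_t$, and let $m_t=\lambda_{a_t}$. By \eqref{eq:gadget}, $h^2(m_t,\pi_{S_t}(q))\le12n^2/B$.

LPN samples now simulate the environment exactly, for any polynomial horizon. A wrong guess $\hat\chi_t$ forces $h^2(m_t,p_t)\ge\frac1{16}$. An averaged error below $T/1000$ would make the guess at a random round correct with probability more than $0.95$. The same distinguisher then contradicts the LPN assumption. \qed

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

\emph{The upper level applies.} The set $\mathcal Z$ has dimension at most $d^2$, and membership in it can be tested in polynomial time. Take $c=(I+\mathbf 1\mathbf 1^\top)/(d+d^2)$. All entries and eigenvalues of $c$ are at least $1/(d+d^2)$. In Frobenius norm we may therefore take $\rho=1/(d+d^2)$ and $D=2$.

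For a stochastic matrix $M$, each row of $M-I$ has squared Euclidean norm at most $2$. So for $Z\in\mathcal Z$, the entries of $G_t(Z)$ lie in $[-2,2]$. Writing $Z$ as a sum of matrices $zz^\top$ shows that $G_t(Z)\succeq0$. It follows that $u_t\ge\frac34$ on $\mathcal Z$.

The forecast $p_t$ solves a convex quadratic program, which takes polynomial time. Its optimality condition is
\[
p_tG_t(Z_t)(e_y-p_t)^\top\ge0\qquad\text{for all }y\in S_t .
\]
Thus $u_t(Z_t)\le1$. Let $Z^*=\theta^*\theta^{*\top}$, which lies in $\mathcal Z$. Lemma~\ref{lem:upper} gives
\[
\E\sum_{t=1}^T\log u_t(Z^*)\le\Gamma(d^2,T).
\]

\emph{The regret bounds the residual.} Let $H_t=P_t(\theta^*)-I$ and $r_t=\|p_tH_t\|_2^2$, so that $r_t\le2$. Since $G_t(Z^*)=H_tH_t^\top$,
\[
u_t(Z^*)=1+X_t/8,\qquad\text{where }X_t=r_t-\langle p_tH_t,\,e_{y_t}H_t\rangle .
\]
Let $\E_t$ denote expectation over $y_t$ given the past. Stationarity gives $\E_t[e_{y_t}H_t]=\pi_t(\theta^*)H_t=0$. Hence $\E_tX_t=r_t$ and $\E_tX_t^2\le r_t^2+2r_t\le4r_t$. Using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$,
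\[
\E_t\log u_t(Z^*)\ge\frac{r_t}8-\frac{4r_t}{64}=\frac{r_t}{16}.
\]
Therefore $\E\sum_tr_t\le16\,\Gamma(d^2,T)$.

\emph{The residual bounds the error.} Write $P=P_t(\theta^*)$ and $\pi=\pi_t(\theta^*)$. Multiplication by $P$ does not increase $\ell_1$ norms, so telescoping gives $\|p_t-p_tP^\tau\|_1\le\tau\|p_tH_t\|_1$. By \eqref{eq:sdpi} applied to $P^\tau$,
\[
\|p_t-\pi\|_1\le\tau\|p_tH_t\|_1+\tfrac12\|p_t-\pi\|_1 .
\]
Hence $\|p_t-\pi\|_1^2\le4\tau^2\|p_tH_t\|_1^2\le4\tau^2A\,r_t$. Summing over $t$ and taking expectations completes the proof. \qed

\end{document}
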